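\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\rms}{{\mathrm{rms}}}
\DeclareMathOperator{\Polar}{Polar}

\begin{document}
\title{A Short Convergence Proof for the Online Nonconvex Frank-Wolfe Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Frank-Wolfe method with an averaged gradient is a common tool for
constrained learning from streaming data. Motivated by orthogonal dictionary
learning, Xue and Lau gave it a convergence rate of
$\mathcal{O}(\ln t/t^{1/4})$ on smooth nonconvex problems. Existing analyses of
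such methods control the gradient error by solving a scalar recursion, by
unrolling the average, or by building a potential function. This paper gives a
proof that needs none of these. The error bound is an invariant of the
iteration, and the triangle inequality and the Pythagorean theorem verify it.
The proof keeps the original step sizes, uses no outside lemma, and removes the
factor $\ln t$. Like the original proof, it uses the fact that each update is
no longer than a Frank-Wolfe step can be. We make this condition explicit and
show that the theorem is false without it. For dictionary learning, we sharpen
the dependence on the dimension for the plain update, and we show that the
polar update can stall.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} from a data stream often amounts to minimizing an
expected loss over a convex set while seeing only a few samples at a time. The
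Frank-Wolfe method \cite{FW} suits this task because it handles the constraint
through a linear minimization oracle (LMO). For nonconvex losses, it was
analyzed with exact gradients in \cite{LJ} and with large mini-batches in
\cite{Reddi}. For convex losses, a running average of the sampled gradients
allows the mini-batch size to stay fixed \cite{MHK}. Xue and Lau \cite{XL} used
this average in their Nonconvex Stochastic Frank-Wolfe (NoncvxSFW) method for
online orthogonal dictionary learning (ODL). Their main theorem
\cite[Theorem~2]{XL} bounds the best expected Frank-Wolfe gap in $t$ iterations
by $\mathcal{O}(\ln t/t^{1/4})$.

Most of the work in such a theorem goes into the error of the averaged
gradient, and three approaches are in use. The first expands the squared error,
splits a cross term by Young's inequality with a tuned parameter, and solves
the resulting scalar recursion by a separate lemma \cite{MHK,XL,Pethick}. The
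second unrolls the average into an initial term, a martingale sum and a drift
sum, and estimates each of them \cite{CM,Kovalev,CF}. The third adds a weighted
error term to the objective, choosing the weight so that the errors cancel in a
single potential \cite{Nazykov}, \cite[Theorem~B.4]{Dang}. The rate
$\mathcal{O}(t^{-1/4})$ is known for a constant step size tuned to the horizon
\cite{Pethick,CF}. The schedule of \cite{XL} asks for more, since both of its
parameters vary with time and its first fourteen averaging weights exceed one.

In this work, we argue directly with the root-mean-square error. Let $\rho_t$
be the averaging weight. In suitable units, the error after iteration $t-1$ is
at most $\sqrt{\rho_{t-1}}$. Moving the iterate raises it to at most
$\sqrt{\rho_t/(1-\rho_t)}$. Averaging in a fresh mini-batch then lowers it to
at most $\sqrt{\rho_t}$, because
\begin{equation}\label{eq:kalman}
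(1-\rho_t)^2\,\frac{\rho_t}{1-\rho_t}+\rho_t^2=\rho_t .
\end{equation}
The simplification lies in this way of closing the induction. The order of the
error bound is known \cite{XL,Pethick}, and an induction also underlies the
sequence lemma of \cite{MHK}. Identity (\ref{eq:kalman}) is the variance update
of the scalar Kalman filter \cite{Kalman}, and momentum has been viewed as a
filter before, e.g., in \cite{Yao}. The rest of our proof is the usual descent
inequality \cite{LJ,Reddi}, summed over the second half of the run. The latter
is a standard way to avoid a logarithm \cite{RSS}. The contributions are as
follows.
\begin{itemize}
\item {\bf Short Proof of the Convergence Theorem}: We prove the bound of
\cite[Theorem~2]{XL} with an explicit constant and without the logarithm.
Appendix~\ref{app:main} contains the entire proof.
\item {\bf Sharper Bound for Online ODL}: For the plain Frank-Wolfe update, the
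term of order $\theta N^{7/2}$ in \cite[Theorem~3]{XL} is reduced to
$\theta N$. Here $N$ is the dictionary size and $\theta$ is the sparsity level.
\item {\bf Scope of the Original Statements}: The proof in \cite{XL} uses a
bound on the update length that is absent from its hypotheses. We show that the
theorem fails if this bound is dropped. We also show that
\cite[Theorem~3]{XL} fails for the polar update. The convergence proof does not
depend on either example.
\end{itemize}

Section~\ref{sec:sys} describes the model and the problem.
Section~\ref{sec:alg} recalls the algorithm and states the results, and
Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section*{Notations}
\noindent
\begin{tabular}{@{}lp{0.66\linewidth}@{}}
$\|\cdot\|$ & Euclidean norm or spectral norm\\
$\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ & Frobenius norm and inner product\\
$\|\bm Z\|_\rms$ & The norm $(\E\|\bm Z\|_F^2)^{1/2}$ of a random matrix\\
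$\E_t$ & Expectation given everything that precedes the $t$-th mini-batch\\
$|\cdot|$, $\odot$ & Entrywise absolute value and product\\
$\Polar(\bm X)$ & Orthogonal polar factor of $\bm X$\\
$m_p$ & $\E|z|^p$ for $z\sim\mathcal N(0,1)$
\end{tabular}

\section{Signal Model and Problem Formulation}\label{sec:sys}
This section recalls the ODL problem of \cite{XL} and the general problem that
contains it.

\subsection{Signal Model}
The learner receives $M_t$ fresh samples $\bm y_t^1,\ldots,\bm y_t^{M_t}$ at
time $t$, and we write $M=\min_t M_t$. In online ODL, the samples are
independent copies of $\bm y=\bm D^{true}\bm x$, where
$\bm D^{true}\in\mathbb R^{N\times N}$ is orthogonal. The entries of $\bm x$
are independent. Each is standard normal with probability $\theta\in(0,1]$ and
zero otherwise.

\subsection{Problem Formulation}
The relaxed ODL problem is
\begin{equation}
\mathscr P:\quad \underset{\|\bm D\|\le 1}{\text{minimize}}\quad
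F(\bm D)=\E\big[-\|\bm D^\T\bm y\|_3^3\big].
\end{equation}
It is an instance of
\begin{equation}\label{eq:gen}
\underset{\bm X\in\mathcal C}{\text{minimize}}\quad
F(\bm X)=\E_{\bm y\sim P}[f(\bm X,\bm y)],
\end{equation}
where $\mathcal C$ is compact and convex, $P$ is any distribution, and $F$ is
differentiable but possibly nonconvex.

\section{Convergence of the Online Nonconvex Frank-Wolfe Algorithm}
\label{sec:alg}
We first treat Problem (\ref{eq:gen}), then specialize to Problem $\mathscr P$,
and finally examine the variable update.

\subsection{NoncvxSFW for the General Problem}
Algorithm~\ref{alg} is the method of \cite{XL}, with its parameters unchanged.
The map $\mathcal P:\mathcal C\to\mathcal C$ is required to satisfy
$F(\mathcal P[\bm X])\le F(\bm X)$. We call the choice
$\mathcal P[\bm X]=\bm X$ the \emph{plain update}.

\begin{algorithm}
\caption{NoncvxSFW \cite{XL}}\label{alg}
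Initialization: $\bm G_0=\bm 0$ and a possibly random $\bm X_0\in\mathcal C$\\
\For{$t=1,2,\ldots$}{
$\rho_t=4(t+1)^{-1/2}$, $\gamma_t=2(t+2)^{-3/4}$\\
1. Gradient Approximation:
$\bm G_t=(1-\rho_t)\bm G_{t-1}
+\frac{\rho_t}{M_t}\sum_{j=1}^{M_t}\nabla f(\bm X_{t-1},\bm y_t^j)$\\
2. LMO: $\bm S_t\in\arg\min_{\bm S\in\mathcal C}\langle\bm G_t,\bm S\rangle$\\
3. Variable Update:
$\bm X_t=\mathcal P[(1-\gamma_t)\bm X_{t-1}+\gamma_t\bm S_t]$
}
\end{algorithm}

We denote the true gradient and the sampling noise by
\[
\bm\nabla_t=\nabla F(\bm X_{t-1}),\quad
\bm\xi_t=\frac1{M_t}\sum_{j=1}^{M_t}\nabla f(\bm X_{t-1},\bm y_t^j)-\bm\nabla_t .
\]

\begin{defn}[Frank-Wolfe Gap]
The gap at iteration $t$ is
$g_t=\max_{\bm S\in\mathcal C}\langle\bm\nabla_t,\bm X_{t-1}-\bm S\rangle$.
\end{defn}
The gap is nonnegative, and $g_t=0$ is the first-order stationarity condition
at $\bm X_{t-1}$.

\begin{assum}\label{assum}
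There are constants $d$, $L$ and $V$ such that the following hold for all
$\bm X,\bm Y\in\mathcal C$ and $t\ge1$.
\begin{enumerate}
\item (Bounded Set) $\|\bm X-\bm Y\|_F\le d$.
\item (Smoothness)
$\|\nabla F(\bm X)-\nabla F(\bm Y)\|_F\le L\|\bm X-\bm Y\|_F$.
\item (Unbiased Gradient) $\E_t[\bm\xi_t]=\bm 0$.
\item (Bounded Variance) $\E\|\bm\xi_t\|_F^2\le V/M_t$.
\item (Update Length) $\|\bm X_t-\bm X_{t-1}\|_F\le\gamma_t d$.
\end{enumerate}
\end{assum}
Conditions 1)--4) are \cite[Assumption~1]{XL}, with $d=diam(\mathcal C)$.
Condition 5) is automatic for the plain update. It is not listed in \cite{XL},
but it is used there, in step (c) of the proof of Lemma~9.
Proposition~\ref{prop:P} below shows that it cannot be omitted.

\begin{theorem}[Convergence for the General Problem]\label{thm:main}
Let Assumption~\ref{assum} hold, and put
\[
K=\max\Big\{\sqrt{V/M},\ Ld,\ \max_{\bm X\in\mathcal C}\|\nabla F(\bm X)\|_F\Big\}.
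\]
Then, for every $t\ge2$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\min_{t/2<s\le t}\E[g_s]\le\frac{7Kd}{(t+3)^{1/4}}.
\end{equation}
In particular, with $C_0=\|\nabla F(\bm X_0)\|_F^2$ and $C_1=4V/M+2L^2d^2$,
\begin{equation}\label{eq:XL}
\min_{1<s\le t}\E[g_s]\le
\frac{6\big(\sqrt{\max\{C_0,C_1\}}\,d+Ld^2\big)\ln(t+2)}{(t+3)^{1/4}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Comparison with Earlier Proofs]
Inequality (\ref{eq:XL}) is the conclusion of \cite[Theorem~2]{XL} with
$c_1=6$. Three choices shorten its proof. First, the drift of the gradient is
added to the error before squaring, so no cross term has to be split by Young's
inequality. Second, the error bound reproduces itself through
(\ref{eq:kalman}). This leaves no recursion to solve, no products of weights to
estimate, and no potential to tune. Third, $\rho_{15}=1$, so the average
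restarts at $t=15$. Beginning there disposes of the initial error and of the
weights $\rho_t>1$ at once.
\end{remark}

\subsection{NoncvxSFW for the Online ODL Problem}
To apply Theorem~\ref{thm:main} to Problem $\mathscr P$, we need its constants.

\begin{lemma}[Constants of the ODL Problem]\label{lem:ODL}
Problem $\mathscr P$ satisfies conditions 1)--4) with $d=2\sqrt N$,
$L=10\theta$ and $V=135\theta N^2$. Moreover,
$\|\nabla F(\bm D)\|_F\le10\theta\sqrt N$ whenever $\|\bm D\|\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ODL}.
\end{proof}

\begin{theorem}[Convergence for the Online ODL Problem]\label{thm:ODL}
On Problem $\mathscr P$, Algorithm~\ref{alg} with the plain update, or with any
$\mathcal P$ for which condition 5) holds with $d=2\sqrt N$, satisfies
\[
\min_{t/2<s\le t}\E[g_s]\le
\frac{280\max\big\{\theta N,\sqrt{\theta N^3/M}\big\}}{(t+3)^{1/4}},
\quad t\ge2 .
\]
\end{theorem}
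\begin{proof}
Lemma~\ref{lem:ODL} gives
$K\le20\max\{\theta\sqrt N,N\sqrt{\theta/M}\}$. Insert this in
(\ref{eq:main}).
\end{proof}

\subsection{Role of the Variable Update}
Read literally, \cite[Theorem~2]{XL} allows every map $\mathcal P$ that does
not increase $F$. In that generality the statement is false.

\begin{prop}[Condition 5) Cannot Be Omitted]\label{prop:P}
There are a smooth $F$ on $\mathcal C=[0,1]$ and a map
$\mathcal P:\mathcal C\to\mathcal C$ with $F\circ\mathcal P\le F$ such that
Algorithm~\ref{alg}, run with exact gradients from any $X_0\in(0,1)$, has
$\inf_{s>1}g_s>0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

For Problem $\mathscr P$, \cite[Algorithm~2]{XL} uses the \emph{polar update}
\begin{equation}\label{eq:polar}
\begin{aligned}
\bm S_t&=\Polar(-\bm G_t),\\
\bm D_t&=\Polar\big((1-\gamma_t)\bm D_{t-1}+\gamma_t\bm S_t\big).
\end{aligned}
\end{equation}
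Its guarantee \cite[Theorem~3]{XL} rests on the claim that $\Polar$ never
increases $F$ \cite[Lemma~4]{XL}. Both statements can fail, which is why
Theorem~\ref{thm:ODL} does not cover (\ref{eq:polar}).

\begin{prop}[The Polar Update Can Stall]\label{prop:polar}
Let $N=2000$ and $\bm D^{true}=\bm I$, and let $\theta>0$ be small enough. Then
$F(\Polar(\bm Y))>F(\bm Y)$ for some $\bm Y$ with $\|\bm Y\|\le1$. Moreover,
there are mini-batch sizes $M_t$ for which (\ref{eq:polar}), started from a
uniformly random orthogonal $\bm D_0$, has $\inf_{s>1}\E[g_s]>0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:polar}.
\end{proof}

\begin{remark}[Reach of the Example]
The example uses a large dictionary and growing mini-batches, both of which
\cite[Theorem~3]{XL} permits. It does not conflict with the experiments in
\cite{XL}, and it does not settle the behavior of the polar update with a fixed
mini-batch size.
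\end{remark}

\section{Conclusion}\label{sec:concl}
The convergence of NoncvxSFW follows from one invariant for the gradient error
and one telescoping sum. This gives the rate $\mathcal O(t^{-1/4})$ for the
original schedule, together with a sharper bound for online ODL. It would be
useful to find an update that keeps the dictionary orthogonal and retains this
guarantee.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first establish the invariant.

\begin{lemma}[Accuracy of the Averaged Gradient]\label{lem:inv}
For all $t\ge15$, we have $\|\bm G_t-\bm\nabla_t\|_\rms\le K\sqrt{\rho_t}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_t$. Step 1 of the algorithm reads
\begin{equation}\label{eq:err}
\bm G_t-\bm\nabla_t=(1-\rho)(\bm G_{t-1}-\bm\nabla_t)+\rho\,\bm\xi_t .
\end{equation}
Since $\rho_{15}=1$, the claim holds at $t=15$. Let $t>15$, and assume it at
$t-1$. The schedule gives $\gamma_{t-1}=\sqrt\rho\cdot\rho/4$ and
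$\sqrt{\rho_{t-1}}=\sqrt\rho\,(1+1/t)^{1/4}\le\sqrt\rho\,(1+\rho/4)$.
Conditions 2) and 5) give
$\|\bm\nabla_t-\bm\nabla_{t-1}\|_F\le K\gamma_{t-1}$. By the triangle
inequality,
\begin{align*}
\|\bm G_{t-1}-\bm\nabla_t\|_\rms
&\le K(\sqrt{\rho_{t-1}}+\gamma_{t-1})\\
&\le K\sqrt\rho\,(1+\rho/2)\le K\sqrt{\rho/(1-\rho)} .
\end{align*}
The matrix $\bm G_{t-1}-\bm\nabla_t$ is determined before the $t$-th
mini-batch, and $\E_t[\bm\xi_t]=\bm0$. Hence the two terms in (\ref{eq:err})
are orthogonal in mean square, and
\[
\|\bm G_t-\bm\nabla_t\|_\rms^2\le K^2(1-\rho)\rho+K^2\rho^2=K^2\rho .\qedhere
\]
\end{proof}

We now prove the theorem. Since $\|\nabla F\|_F\le K$ on $\mathcal C$, every
gap is at most $Kd$, and so is every difference of two values of $F$. The first
fact gives (\ref{eq:main}) for $t<28$.

Let $t\ge28$ and $t/2<s\le t$, so that $s\ge15$. Let $\bm S^*$ attain the
maximum that defines $g_s$. The LMO ensures
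$\langle\bm G_s,\bm S_s-\bm S^*\rangle\le0$, so
\begin{align*}
\langle\bm\nabla_s,\bm S_s-\bm X_{s-1}\rangle
&=-g_s+\langle\bm\nabla_s,\bm S_s-\bm S^*\rangle\\
&\le-g_s+d\,\|\bm G_s-\bm\nabla_s\|_F .
\end{align*}
By smoothness, and because $\mathcal P$ does not increase $F$,
\[
F(\bm X_s)\le F(\bm X_{s-1})
+\gamma_s\langle\bm\nabla_s,\bm S_s-\bm X_{s-1}\rangle+\tfrac12Kd\gamma_s^2 .
\]
Combine the two inequalities, take expectations, and apply
Lemma~\ref{lem:inv}. Since $\gamma_s\sqrt{\rho_s}\le4/s$ and
$\gamma_s^2/2\le1/s$, we get
\[
\gamma_s\E[g_s]\le\E[F(\bm X_{s-1})-F(\bm X_s)]+5Kd/s .
\]
Sum over the $\lceil t/2\rceil$ indices $s$, each of which is at least
$\lceil t/2\rceil$. The right-hand sides add up to at most $Kd+5Kd$. The
weights $\gamma_s$ add up to at least
$t(t+3)^{-3/4}\ge\frac67(t+3)^{1/4}$. This proves (\ref{eq:main}).

Finally, smoothness gives $\|\nabla F\|_F\le\sqrt{C_0}+Ld$ on $\mathcal C$,
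whatever the value of $\bm X_0$. Hence $K\le\sqrt{\max\{C_0,C_1\}}+Ld$, and
(\ref{eq:XL}) follows from $7\le6\ln4$. \hfill$\square$

\section{Proof of Lemma \ref{lem:ODL}}\label{app:ODL}
If $\|\bm D\|\le1$, then every column $\bm d_i$ of $\bm D$ has norm at most
one. This gives $\|\bm D\|_F\le\sqrt N$ and condition 1).

Let $\|\bm u\|\le1$. Given the support of $\bm x$, the variable
$\bm u^\T\bm y$ is a centered Gaussian whose variance $v$ satisfies $v\le1$ and
$\E[v]\le\theta$. Thus
\begin{equation}\label{eq:mom}
\E|\bm u^\T\bm y|^p=m_p\E[v^{p/2}]\le m_p\theta,\quad p\ge2 .
\end{equation}
These moments justify differentiating under the expectation, which gives
condition 3). The Hessian of $F$ is block diagonal, with blocks
$-6\E[|\bm d_i^\T\bm y|\bm y\bm y^\T]$. By H\"older's inequality and
(\ref{eq:mom}), each block has spectral norm at most $6m_3\theta<10\theta$.
This gives condition 2) and, as $\nabla F(\bm0)=\bm0$, the gradient bound. In
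the same way,
\[
\E\|\nabla f(\bm D,\bm y)\|_F^2
=9\sum_{i,k}\E[(\bm d_i^\T\bm y)^4y_k^2]\le9m_6\theta N^2 .
\]
Since $m_6=15$ and the samples are independent, condition 4) follows.
\hfill$\square$

\section{Proof of Proposition \ref{prop:P}}\label{app:P}
Take a smooth $F$ that is positive on $(0,1)$, equals $2x$ on $[0,\frac14]$,
and equals $1-x$ on $[\frac12,1]$. Put $h=\min\{F,\frac14\}$ and
\[
\mathcal P[x]=\begin{cases}1-h(x),&x\le\frac12,\\ h(x)/2,&x>\frac12.\end{cases}
\]
Then $F\circ\mathcal P=h\le F$. Since $\gamma_t<1$, every $X_t$ with $t\ge1$
lies in $I_-=(0,\frac18]$ or $I_+=[\frac34,1)$. On these intervals the gap
equals $F$, so $g_{t+1}=F(X_t)\in(0,\frac14]$.

Once $\gamma_t\le\frac18$ and $\rho_t\le\frac14$, the iterates alternate
between $I_-$ and $I_+$, and the gradients alternate between $2$ and $-1$. For
each such $t$ with $X_{t-1}\in I_-$,
\begin{align*}
G_{t+1}&=(1-\rho_{t+1})\big((1-\rho_t)G_{t-1}+2\rho_t\big)-\rho_{t+1}\\
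&\ge\min\{G_{t-1},0\}+\rho_t/2 .
\end{align*}
The sum of these $\rho_t$ diverges. Hence $G_{t-1}$, and with it $G_t$, is
positive for all large such $t$, and the LMO eventually always returns $0$.
From then on, $X_{t-1}\in I_-$ implies
\begin{align*}
F(X_t)&=(1-\gamma_t)F(X_{t-1})\ge F(X_{t-1})-\gamma_t/4,\\
F(X_{t+1})&=\min\{F(X_t)+\gamma_{t+1}X_t,\tfrac14\}\ge F(X_{t-1}),
\end{align*}
where we used $X_t\ge\frac34$ and $3\gamma_{t+1}\ge\gamma_t$. Therefore
$F(X_t)$ stays bounded away from zero. \hfill$\square$

\section{Proof of Proposition \ref{prop:polar}}\label{app:polar}
We show that the iterates can be trapped near the reflection
$\bm W=\bm I-\frac2N\bm1\bm1^\T$, where $\bm 1$ is the all-one vector.

\emph{1) The gradient at $\bm W$.}
Put $A(\bm D)=-\nabla F(\bm D)/(3m_3\theta)$. Conditioning on the support
$\Omega$ of $\bm x$ gives
\[
F(\bm D)=-m_3\sum_{i}\sum_{\Omega\ne\emptyset}
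\theta^{|\Omega|}(1-\theta)^{N-|\Omega|}\|\bm D_{\Omega,i}\|^3 .
\]
As $\theta\to0$, the matrix $A(\bm W)$ therefore tends to $|\bm W|\odot\bm W$,
and the derivative of $A$ at $\bm W$ tends to
$\bm X\mapsto2|\bm W|\odot\bm X$. The eigenvalues of $|\bm W|\odot\bm W$ are
$1-\frac4N+\frac8{N^2}$ and $1-\frac8N+\frac8{N^2}$. Also, $A(\bm W)$ commutes
with all permutation matrices, so it is symmetric. Hence
$A(\bm W)\succ\frac12\bm I$ for small $\theta$.

It follows that $\langle\nabla F(\bm W),\bm I-\bm W\rangle<0$, so the gap at
$\bm W$ is positive. Let $\bm Y=\frac34\bm W+\frac14\bm I$. Then
$\Polar(\bm Y)=\bm W$, while $F(\bm Y)<F(\bm W)$ by concavity. This is the
first claim.

\emph{2) Local estimates.}
Define the norm $p(\bm X)=\|\bm X-\bm X^\T\|_F+\|\bm X\|_F/N$. The entries of
$|\bm W|$ are at most $1$ and equal $2/N$ off the diagonal, so
$p(2|\bm W|\odot\bm X)\le\frac{10}N\|\bm X\|_F$. The derivative of $\Polar$ at
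$A(\bm W)$ sends $\bm X$ to the solution $\bm B$ of
$A(\bm W)\bm B+\bm BA(\bm W)=\bm X-\bm X^\T$, and so
$\|\bm B\|_F\le\|\bm X-\bm X^\T\|_F$.

Fix a small $\theta$. By continuity of the derivatives, there are an open ball
$\mathcal V$ around $A(\bm W)$ and a closed ball $\mathcal U$ around $\bm W$
such that
\begin{align}
\|\Polar(\bm H)-\Polar(\bm H')\|_F&\le p(\bm H-\bm H')
&&\text{on }\mathcal V,\label{eq:l1}\\
p\big(A(\bm D)-A(\bm D')\big)&\le\tfrac{11}N\|\bm D-\bm D'\|_F
&&\text{on }\mathcal U.\label{eq:l2}
\end{align}
Shrink them so that determinants are positive on $\mathcal V$ and negative on
$\mathcal U$, $A(\mathcal U)\subset\mathcal V$, and the gap is at least some
$c>0$ on $\mathcal U$.

\emph{3) Angles.}
For orthogonal $\bm D$ and $\bm S$, let $\ell(\bm D,\bm S)=\sum_k|\alpha_k|$,
where $e^{\mathrm i\alpha_k}$, $\alpha_k\in(-\pi,\pi]$, are the eigenvalues of
$\bm D^\T\bm S$. Then $\ell(\bm D,\bm S)\ge\|\bm D-\bm S\|_F$ and
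$\ell(\bm W,\bm I)=\pi$. If $\det\bm D\ne\det\bm S$, then $-1$ is an eigenvalue
and $\ell(\bm D,\bm S)\ge\pi$.

The Hoffman-Wielandt theorem \cite{HW} states that the eigenvalues of normal
matrices $\bm Q,\bm Q'$ can be paired so that
$\sum_k|\lambda_k-\lambda_k'|^2\le\|\bm Q-\bm Q'\|_F^2$. A minor arc is at most
twice as long as its chord, so $\ell$ is $2\sqrt N$-Lipschitz in each argument.

For $t\ge15$ we have $\gamma_t<\frac12$. The matrix
$\bm D_{t-1}^\T\bm D_t$ arises from $\bm D_{t-1}^\T\bm S_t$ by keeping the
eigenvectors and replacing each angle $\alpha$ with
$\arg(1-\gamma_t+\gamma_te^{\mathrm i\alpha})$. The new angle lies between $0$
and $\alpha$ and has absolute value below $\pi/2$. Hence
$\det\bm D_t=\det\bm D_{t-1}$ and
\begin{equation}\label{eq:add}
\ell(\bm D_{t-1},\bm D_t)=\ell(\bm D_{t-1},\bm S_t)-\ell(\bm D_t,\bm S_t).
\end{equation}

\emph{4) Trapping.}
Put $\bm H_t=-\bm G_t/(3m_3\theta)$, $\bm E_t=-\bm\xi_t/(3m_3\theta)$ and
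$\bm Z_t=A(\bm D_{t-1})+\bm E_t$. Consider the event
\begin{equation}\label{eq:event}
\max_{0\le t\le14}\|\bm D_t-\bm W\|_F\le\eta,\qquad
\sum_{t\ge15}p(\bm E_t)\le\eta .
\end{equation}
Choose $\eta>0$ so small that the radius of $\mathcal U$ exceeds
$(1+20\sqrt N)\eta$ and that $\mathcal V$ contains every matrix within
$p$-distance $\eta$ of $A(\mathcal U)$. We claim that on this event all
iterates lie in $\mathcal U$.

Suppose that $\bm D_{14},\ldots,\bm D_{n-1}\in\mathcal U$ for some $n\ge15$.
For $15\le t\le n$, the matrices $\bm Z_t$ and their averages $\bm H_t$ lie in
$\mathcal V$. Since $\bm H_{t+1}$ lies on the segment from $\bm H_t$ to
$\bm Z_{t+1}$,
\begin{multline*}
p(\bm H_{t+1}-\bm H_t)+p(\bm Z_{t+1}-\bm H_{t+1})\\
\le p(\bm Z_{t+1}-\bm Z_t)+p(\bm Z_t-\bm H_t).
\end{multline*}
Let $\Lambda=\sum_{t=15}^n\|\bm D_t-\bm D_{t-1}\|_F$. Summing the last
inequality and using $\bm H_{15}=\bm Z_{15}$, (\ref{eq:l1}) and (\ref{eq:l2}),
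we obtain
\[
\sum_{t=15}^{n-1}\|\bm S_{t+1}-\bm S_t\|_F
\le\sum_{t=15}^{n-1}p(\bm Z_{t+1}-\bm Z_t)\le\tfrac{11}N\Lambda+2\eta .
\]
The same two estimates give $\|\bm S_{15}-\bm I\|_F\le2\eta$, so
$\ell(\bm D_{14},\bm S_{15})\le\pi+6\sqrt N\eta$. On the other hand,
$\ell(\bm D_n,\bm S_n)\ge\pi$, because the determinants differ. Summing
(\ref{eq:add}) now yields
\[
\Lambda\le6\sqrt N\eta+2\sqrt N\big(\tfrac{11}N\Lambda+2\eta\big)
\le10\sqrt N\eta+\tfrac12\Lambda .
\]
Thus $\Lambda\le20\sqrt N\eta$ and $\bm D_n\in\mathcal U$, which proves the
claim.

\emph{5) Probability of the event.}
Take $M_t=kNt^4$ with $k$ a large integer. By Lemma~\ref{lem:ODL} and Markov's
inequality, the second part of (\ref{eq:event}) has probability at least
$\frac12$ given the first fourteen iterations.

For the first part, consider $\bm D_0=\bm W$, and for $t\le14$ let the $t$-th
mini-batch contain each column of $a_t\bm W$ equally often. Its negative
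gradient at $\bm W$ is $3a_t^3\bm W/N$. Choose $a_1,\ldots,a_{14}>0$ in turn,
large enough that every $\bm H_t$ is a positive multiple of $\bm W$. Then
$\bm S_t=\bm D_t=\bm W$ for $1\le t\le14$. All polar factors here are taken at
invertible matrices, so these iterates depend continuously on $\bm D_0$ and the
samples near this configuration. Every neighborhood of the configuration has
positive probability. Hence (\ref{eq:event}) has some probability $q>0$, and
$\E[g_s]\ge cq$ for all $s$. \hfill$\square$

\begin{thebibliography}{99}
\footnotesize
\bibitem{FW} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,''
\emph{Naval Res. Logist. Quart.}, vol.~3, pp.~95--110, 1956.
\bibitem{LJ} S.~Lacoste-Julien, ``Convergence rate of Frank-Wolfe for
non-convex objectives,'' arXiv:1607.00345, 2016.
\bibitem{Reddi} S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola, ``Stochastic
Frank-Wolfe methods for nonconvex optimization,'' arXiv:1607.08254, 2016.
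\bibitem{MHK} A.~Mokhtari, H.~Hassani, and A.~Karbasi, ``Stochastic conditional
gradient methods: From convex minimization to submodular maximization,''
\emph{J. Mach. Learn. Res.}, vol.~21, 2020, arXiv:1804.09554.
\bibitem{XL} Y.~Xue and V.~Lau, ``Online orthogonal dictionary learning based
on Frank-Wolfe method,'' arXiv:2103.01484, 2021.
\bibitem{Pethick} T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu,
A.~Silveti-Falls, and V.~Cevher, ``Training deep learning models with
norm-constrained LMOs,'' in \emph{Proc. ICML}, 2025, arXiv:2502.07529.
\bibitem{CM} A.~Cutkosky and H.~Mehta, ``Momentum improves normalized SGD,'' in
\emph{Proc. ICML}, 2020, arXiv:2002.03305.
\bibitem{Kovalev} D.~Kovalev, ``Understanding gradient orthogonalization for
deep learning via non-Euclidean trust-region optimization,'' arXiv:2503.12645,
2025.
\bibitem{CF} E.~M. Chayti and M.~Fakhouri, ``Stochastic compositional
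optimization via hybrid momentum Frank--Wolfe,'' arXiv:2605.15350, 2026.
\bibitem{Nazykov} R.~Nazykov, A.~Shestakov, V.~Solodkin, A.~Beznosikov,
G.~Gidel, and A.~Gasnikov, ``Stochastic Frank-Wolfe: Unified analysis and zoo
of special cases,'' arXiv:2406.06788, 2024.
\bibitem{Dang} X.~Dang, K.~Wen, and S.~Malladi, ``The best optimizer depends on
batch size,'' arXiv:2610.08975, 2026.
\bibitem{Kalman} R.~E. Kalman, ``A new approach to linear filtering and
prediction problems,'' \emph{J. Basic Eng.}, vol.~82, pp.~35--45, 1960.
\bibitem{Yao} Z.~Yao \emph{et al.}, ``Signal processing meets SGD: From
momentum to filter,'' arXiv:2311.02818, 2023.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient
descent optimal for strongly convex stochastic optimization,'' in
\emph{Proc. ICML}, 2012.
\bibitem{HW} A.~J. Hoffman and H.~W. Wielandt, ``The variation of the spectrum
of a normal matrix,'' \emph{Duke Math. J.}, vol.~20, pp.~37--39, 1953.
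\end{thebibliography}
\end{document}
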